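# How far can centering move the principal axes? A sharp 2/π bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvalues obtained from centered and from non-centered data interlace, for every dataset. The known comparisons between the eigenvectors depend on the data, through the mean or the eigenvalue gaps, and they can be vacuous.

This paper determines how much of the eigenvectors is guaranteed to survive centering. In dimension $d$, some centered principal axis and some non-centered one have a cosine of at least $1/(d\sin\frac{\pi}{2d})$. This constant is optimal for every $d\ge2$, and we identify all the extremal spectra. For the Gram matrix, some non-constant centered eigenvector, of index $j$, has a cosine larger than $2/\pi$ with the non-centered eigenvector of index $j$ or $j+1$. The constant $2/\pi$ cannot be raised, and no second such pair can be guaranteed. We also show that the reorderings of the axes that centering can produce are exactly the noncrossing permutations. They are counted by the Catalan numbers and include the complete reversal. The results extend to arbitrary symmetric rank-one updates and to multidimensional scaling.

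## 1 Introduction

Principal component analysis (PCA) diagonalizes a matrix built from centered data, while the plain singular value decomposition and entropy component analysis work on the raw data. Honeine [1] compared these two eigenanalyses, for both the Gram matrix and the covariance matrix. He proved that their eigenvalues interlace. For the eigenvectors, he proved that the first centered axis $\mathbf w_{c,1}$, the first non-centered axis $\mathbf w_1$ and the mean $\boldsymbol\mu$ satisfy

$$|\mathbf w_1^\top \mathbf w_{c,1}|\ \ge\ |\mathbf w_{c,1}^\top\boldsymbol\mu|\,/\,\|\boldsymbol\mu\|. \tag{1}$$

He also observed, in an experiment with the Gaussian kernel, that the $j$-th centered principal function resembles the $(j+1)$-th non-centered one.

These findings suggest that a centered eigenvector should be close to one of the two non-centered eigenvectors whose eigenvalues enclose its own. We ask how much of this principle holds with no assumption on the data. The answer is governed by

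$$\gamma_r=\frac{1}{r\sin(\pi/2r)},\qquad \gamma_2=\tfrac1{\sqrt2},\quad \gamma_3=\tfrac23,\quad \gamma_r\downarrow \tfrac2\pi=0.6366\ldots$$

Call the absolute cosine between two eigenvectors their *overlap*. We prove three results.

- **Covariance matrix.** The minimum, over all datasets in dimension $d$, of the largest overlap between a centered and a non-centered axis is exactly $\gamma_d$ (Theorem 10). Some axis therefore always survives to within $50.5^\circ$.
- **Gram matrix.** Some pair of indices $(j,j)$ or $(j+1,j)$ has an overlap larger than $2/\pi$, without counting the constant eigenvector. This is the best constant independent of the sample size (Theorem 9).
- **Order of the axes.** Centering can permute the axes, to arbitrary accuracy, by every noncrossing permutation and by no other (Theorem 12). In particular, the principle can fail for all but one pair (Corollary 13).

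### Related (and unrelated) work

Cadima and Jolliffe [2] compared centered and non-centered PCA before [1]. Kim and You [3] later studied the two embeddings when the mean is large or aligned with the first axis. For general rank-one perturbations, Bénasséni and Mom [4] applied majorization to a doubly stochastic matrix built from the overlaps, and obtained inequalities for the extreme eigenvectors. These results, like (1) and the Davis–Kahan theorem [5], involve the spectrum or the perturbation. We know of no published data-independent lower bound on the largest overlap other than the trivial $1/\sqrt d$.

Attal and Allez [6] found an eigenvector counterpart of interlacing for large Gaussian matrices and their minors. They noted that they knew of no general result for deterministic matrices. Section 4.3 gives one when a single row and column are removed.

Our starting point is classical. The eigenvectors of a rank-one modification form an orthogonal Cauchy-like matrix [7]–[9], and every strictly interlaced pair of spectra can occur [10], [11]. Lemmas 1 and 2 restate these facts. The value $2/\pi$ is also familiar, as the overlap of two Fourier modes whose frequencies differ by half a step. Our contribution is to prove that no other interlaced spectra do worse. The proof borrows Hersch's idea of balancing a configuration by a Möbius map [12], and the discrete Wirtinger inequality [13].

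### Notation

As in [1], the subscript $c$ marks centered quantities, $\mathbf 1$ is the all-ones vector, and eigenvalues are listed in non-increasing order. Eigenvectors have unit norm. The order of the matrices being compared is $r\ge2$, so that $r=n$ for Gram matrices and $r=d$ for covariance matrices. Throughout,

$$N=2r,\qquad \theta=\pi/N .$$

## 2 Overlaps and interlaced spectra

In this section, we reduce the Gram and covariance problems to a single problem about $N$ points on a circle.

### 2.1 Non-centered and centered data

Let $\mathbf X$ be a $d$-by-$n$ data matrix with mean $\boldsymbol\mu=\frac1n\mathbf X\mathbf 1$, and let $\mathbf P=\frac1n\mathbf 1\mathbf 1^\top$. The Gram matrices

$$\mathbf K=\mathbf X^\top\mathbf X,\qquad \mathbf K_c=(\mathbf I-\mathbf P)\mathbf K(\mathbf I-\mathbf P)$$

have eigenpairs $(\lambda_i,\boldsymbol\alpha_i)$ and $(\lambda_{c,j},\boldsymbol\alpha_{c,j})$, with $\boldsymbol\alpha_{c,n}=\mathbf 1/\sqrt n$. Kernel matrices are covered, since they are Gram matrices in a feature space. The outer product matrices

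$$\mathbf C=\tfrac1n\mathbf X\mathbf X^\top,\qquad \mathbf C_c=\mathbf C-\boldsymbol\mu\boldsymbol\mu^\top$$

have eigenpairs $(\lambda_i/n,\mathbf w_i)$ and $(\lambda_{c,j}/n,\mathbf w_{c,j})$. We study the orthogonal $r$-by-$r$ matrix $\mathbf U$ with entries $U_{ij}=\boldsymbol\alpha_i^\top\boldsymbol\alpha_{c,j}$ in the Gram case, and $U_{ij}=\mathbf w_i^\top\mathbf w_{c,j}$ in the covariance case.

An eigenvector of $\mathbf K$ orthogonal to $\mathbf 1$ is also an eigenvector of $\mathbf K_c$. Likewise, an eigenvector of $\mathbf C$ orthogonal to $\boldsymbol\mu$ is an eigenvector of $\mathbf C_c$. Such a vector survives centering with overlap $1$. We therefore only need to consider the *generic* case, where there is no such vector.

In the generic case the $\lambda_i$ are simple. The numbers $a_i=\boldsymbol\alpha_i^\top\mathbf 1/\sqrt n$, respectively $a_i=\sqrt n\,\mathbf w_i^\top\boldsymbol\mu$, are non-zero. The usual secular equations are

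$$\frac{\prod_{j<n}(z-\lambda_{c,j})}{\prod_{i\le n}(z-\lambda_i)}=\sum_i\frac{a_i^2}{z-\lambda_i},
\qquad\text{respectively}\qquad
\frac{\prod_{j\le d}(z-\lambda_{c,j})}{\prod_{i\le d}(z-\lambda_i)}=1+\sum_i\frac{a_i^2}{z-\lambda_i}. \tag{2}$$

They show that the interlacing is strict. Set $z_{2i-1}=\lambda_i$ and $z_{2j}=\lambda_{c,j}$, except that $z_{2n}=-\infty$ in the Gram case. Then $z_1>z_2>\dots>z_N$.

### 2.2 Placing both spectra on a circle

Write $z_k=\cot t_k$ with $0<t_1<\dots<t_N\le\pi$, and define the *nodes* $\xi_k=e^{2\mathrm i t_k}$. When $\{k,l\}=\{2i-1,2j\}$, we write $u(k,l)=|U_{ij}|$.

**Lemma 1.** *In the generic case, $\mathbf U$ is obtained from the Cauchy matrix $M_{ij}=1/(\xi_{2i-1}-\xi_{2j})$ by rescaling rows and columns. Moreover, with congruences taken modulo 2,*

$$u(k,l)^2=\prod_{q\equiv k,\ q\ne k}\frac{|\xi_l-\xi_q|}{|\xi_k-\xi_q|}\ \prod_{q\equiv l,\ q\ne l}\frac{|\xi_k-\xi_q|}{|\xi_l-\xi_q|}. \tag{3}$$

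*This expression is unchanged when a Möbius map is applied to the nodes.*

*Proof.* We have $(\lambda_i-\lambda_{c,j})U_{ij}=a_ib_j$. In the covariance case this is [1, Lemma 11], with $b_j=\sqrt n\,\mathbf w_{c,j}^\top\boldsymbol\mu$. In the Gram case, for $j<n$, it follows on multiplying $(\mathbf I-\mathbf P)\mathbf K\boldsymbol\alpha_{c,j}=\lambda_{c,j}\boldsymbol\alpha_{c,j}$ by $\boldsymbol\alpha_i^\top$, with $b_j=\mathbf 1^\top\mathbf K\boldsymbol\alpha_{c,j}/\sqrt n$. Hence

$$U_{ij}=\frac{(a_i\sin t_{2i-1})(b_j\sin t_{2j})}{\sin(t_{2j}-t_{2i-1})}.$$

The remaining Gram column, $U_{in}=a_i$, has the same form with the second factor replaced by $1$. Since $2\mathrm i\sin(t_l-t_k)=(\xi_l-\xi_k)e^{-\mathrm i(t_k+t_l)}$, the first claim follows.

By orthogonality, $U_{ij}^2=U_{ij}(\mathbf U^{-1})_{ji}=M_{ij}(\mathbf M^{-1})_{ji}$. We get (3) from Cramer's rule and Cauchy's determinant formula,

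$$\Big|\det\Big(\frac1{x_i-y_j}\Big)\Big|=\frac{\prod_{i<j}|x_i-x_j|\,|y_i-y_j|}{\prod_{i,j}|x_i-y_j|}.$$

Finally, a Möbius map $f$ multiplies $|x-y|$ by $|f'(x)f'(y)|^{1/2}$, and these factors cancel in (3). ∎

A *configuration* is any list of $N$ distinct points $\xi_1,\dots,\xi_N$ in counterclockwise order on the unit circle. Its overlaps are defined by (3). Two configurations are *equivalent* if a Möbius automorphism of the disc maps one to the other. In the variable $z$, these maps are the real Möbius maps with positive determinant.

**Lemma 2.** *Up to equivalence, every configuration arises from a generic Gram matrix with $n=r$. It also arises from a generic covariance matrix with $d=r$, for any $n>d$.*

*Proof.* Rotate the circle so that $\xi_N=1$ in the Gram case, and so that $1$ is interior to the arc from $\xi_N$ to $\xi_1$ in the covariance case. Then add a constant to the $z_k$ so that the finite ones are positive. By interlacing, the left-hand sides of (2) have positive residues $a_i^2$. Let $\mathbf a=(a_i)$ and $\boldsymbol\Lambda=\mathrm{diag}(z_1,z_3,\dots,z_{N-1})$.

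In the Gram case, letting $z\to\infty$ gives $\|\mathbf a\|=1$. Take $\mathbf K=\mathbf A\boldsymbol\Lambda\mathbf A^\top$, where $\mathbf A$ is orthogonal and $\mathbf A\mathbf a=\mathbf 1/\sqrt n$.

In the covariance case, $\boldsymbol\Lambda-\mathbf a\mathbf a^\top$ has the positive eigenvalues $z_{2j}$. Take $\mathbf X=(\boldsymbol\Lambda-\mathbf a\mathbf a^\top)^{1/2}\mathbf Q^\top+\mathbf a\mathbf 1^\top/\sqrt n$, where the $d$ columns of $\mathbf Q$ are orthonormal and orthogonal to $\mathbf 1$. ∎

The *regular* configuration is given by $t_k=k\theta$. Its even and odd nodes are the roots of $\xi^r-1$ and $\xi^r+1$. Formula (3) then gives $u(k,l)^2=4/(r^2|\xi_k-\xi_l|^2)$, that is,

$$u(k,l)=\frac1{r\,|\sin((l-k)\theta)|}\le\gamma_r, \tag{4}$$

with equality for neighboring nodes.

## 3 Main results

We first prove that the regular configuration minimizes the largest overlap. We then translate this statement for the Gram and covariance matrices, and finally study the order of the eigenvectors.

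#### Background on two inequalities

The discrete Wirtinger inequality [13] states that an $N$-periodic complex sequence with zero sum over a period satisfies

$$\mathrm{Re}\sum_{k=1}^N\bar\zeta_k\zeta_{k+1}\le\cos2\theta\,\sum_{k=1}^N|\zeta_k|^2. \tag{5}$$

It follows directly from the discrete Fourier transform. We also use a standard Padé bound for the logarithm:

$$\ell(\nu):=\nu-\log(1+\nu)\ \ge\ \frac{3\nu^2}{6+4\nu}\ \ge 0\qquad(\nu>-1). \tag{6}$$

Indeed, $\ell(\nu)-3\nu^2/(6+4\nu)$ vanishes at $0$ and has derivative $\nu^3/\big((1+\nu)(3+2\nu)^2\big)$.

### 3.1 A sharp inequality for neighboring nodes

Fix a configuration $\xi_k=e^{2\mathrm it_k}$, and extend $(t_k)$ to an increasing sequence on $\mathbb Z$ with $t_{k+N}=t_k+\pi$. Set

$$\phi_k=t_{k+1}-t_k,\qquad v_k=1/\phi_k,\qquad u_k=u(k,k+1).$$

Sums over $k$ run over one period, so that $\sum_k\phi_k=\pi$. We shall bound the average of $\log u_k$ with weights $v_k$.

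#### 3.1.1 An identity with non-negative terms

For distinct integers $k,l$ of the same parity, let

$$\chi_{kl}=\frac{\phi_k\phi_l}{(t_l-t_{k+1})(t_{l+1}-t_k)}.$$

These numbers are positive, symmetric in $k$ and $l$, and $O(|k-l|^{-2})$. Define

$$L_k=\sum_{m\in\mathbb Z\setminus\{0\}}\log(1+\chi_{k,k+2m}).$$

**Lemma 3.** *We have $u_k^2=(\phi_k/\sin\phi_k)^2\,e^{-L_k}$.*

*Proof.* Note that

$$1+\chi_{kl}=\frac{(t_l-t_k)(t_{l+1}-t_{k+1})}{(t_l-t_{k+1})(t_{l+1}-t_k)}.$$

Group the factors of $e^{L_k}$ by the class of $l$ modulo $N$, and apply Euler's product for the sine. The class of $k$ contributes $\prod_{q\ne0}\big(1-\phi_k^2/(q\pi)^2\big)^{-1}=(\phi_k/\sin\phi_k)^2$. Each of the other $r-1$ classes contributes

$$\frac{\sin(t_l-t_k)\,\sin(t_{l+1}-t_{k+1})}{\sin(t_l-t_{k+1})\,\sin(t_{l+1}-t_k)}. \tag{7}$$

By (3), the product of these $r-1$ factors is $u_k^{-2}$. ∎

For $j\ge1$, let

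$$T_j=\sum_k\frac1{t_{k+j}-t_k},\qquad G_j=T_1-jT_j .$$

Summing the inequality $(i+j)^2/(A+B)\le i^2/A+j^2/B$ over adjacent blocks of $i$ and $j$ gaps gives

$$(i+j)\,G_{i+j}\ge i\,G_i+j\,G_j. \tag{8}$$

As $G_1=0$, we have $0\le G_j\le T_1$ for every $j$. We also record that

$$G_2=\sum_k\frac{(v_k-v_{k+1})^2}{2(v_k+v_{k+1})}. \tag{9}$$

**Lemma 4.** *Let $p_m=1-\frac1{4m^2}$ and $\nu_{k,m}=p_m(1+\chi_{k,k+2m})-1$. Then*

$$\sum_kv_k\Big(2\log\frac\pi2-L_k\Big)=\sum_{m\ge1}\Big[\frac{G_{2m+1}}{4m^2(m+1)^2}+\sum_k(v_k+v_{k+2m})\,\ell(\nu_{k,m})\Big]. \tag{10}$$

*Proof.* Wallis's product reads $\prod_m p_m=2/\pi$. By the symmetry of $\chi$ and periodicity, the left-hand side of (10) therefore equals

$$-\sum_{m\ge1}\sum_k(v_k+v_{k+2m})\log(1+\nu_{k,m}).$$

Write $-\log(1+\nu)=\ell(\nu)-\nu$. It remains to sum the linear terms. We have $\nu_{k,m}=p_m\big(\chi_{k,k+2m}-\frac1{4m^2-1}\big)$ and

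$$(v_k+v_{k+2m})\,\chi_{k,k+2m}=\frac1{t_{k+2m}-t_{k+1}}-\frac1{t_{k+2m+1}-t_k}.$$

Consequently,

$$-\sum_k(v_k+v_{k+2m})\,\nu_{k,m}=p_m\Big(\frac{2T_1}{4m^2-1}-T_{2m-1}+T_{2m+1}\Big)=p_m\Big(\frac{G_{2m-1}}{2m-1}-\frac{G_{2m+1}}{2m+1}\Big).$$

Sum by parts over $m$, using $G_1=0$, $G_j/j\to0$ and $p_{m+1}-p_m=\frac{2m+1}{4m^2(m+1)^2}$. ∎

Every term on the right of (10) is non-negative, so Lemmas 3 and 4 already give $\max_ku_k>2/\pi$. To reach the exact constant $\gamma_r$, we must quantify this right-hand side.

#### 3.1.2 The cost of unequal gaps

**Lemma 5.** *Let $a,b,c>0$, $Y=ab+bc+ca$ and $\nu=\frac{3b^2}{4Y}-\frac14$. Then*

$$160\,(a+c)\,\ell(\nu)+11\Big(\frac{a+b+c}3-\frac{3abc}{Y}\Big)\ \ge\ 7\Big(\frac{(a-b)^2}{a+b}+\frac{(c-b)^2}{c+b}\Big).$$

*Proof.* By homogeneity, assume $b=1$. Let $s=a+c$, so that $ac=Y-s$ and $(a+1)(c+1)=Y+1$. By (6), it suffices to prove that

$$F=\frac{30\,s\,(Y-3)^2}{Y(5Y+3)}+11\Big(\frac{s-8}3+\frac{3s}Y\Big)-7\Big(s-6+\frac{4(s+2)}{Y+1}\Big)\ \ge0 .$$

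For fixed $Y$, the function $F$ is affine in $s$, and $2\sqrt{Y+1}-2\le s\le Y$. We check the two endpoints.

At $s=Y$, with $y=Y-4$,

$$3(Y+1)(5Y+3)\,F=40Y^3-265Y^2+244Y+717=40Yy^2+(55y^2+44y+13).$$

This is positive, since $44^2<4\cdot55\cdot13$.

At the other endpoint, $s=2x$ and $Y=x(x+2)$ for some $x>0$. Then

$$F=(x-1)^2\Big[\frac{60(x+3)^2}{(x+2)(5x^2+10x+3)}+\frac{22}{3(x+2)}-\frac{14}{x+1}\Big].$$

Since $5x^2+10x+3\le5(x+1)^2$, the first term in the bracket is at least $\frac{12}{x+1}$. The second is at least $\frac{11}{3(x+1)}$. Hence the bracket is positive. ∎

**Corollary 6.** *Let $g(\phi)=\frac1\phi\log\frac{\phi}{\sin\phi}$, which is positive on $(0,\pi)$. Every configuration satisfies*

$$\sum_kv_k\log\frac{\pi u_k}2\ \ge\ \frac4{45}\,G_2+\sum_kg(\phi_k). \tag{11}$$

*Proof.* By (8), we have $5G_5\ge3G_3+2G_2$, $7G_7\ge6G_3$ and $G_9\ge G_3$. Therefore

$$\frac{G_3}{16}+\frac{G_5}{144}+\frac{G_7}{576}+\frac{G_9}{1600}\ \ge\ \Big(\frac1{16}+\frac1{240}+\frac1{672}+\frac1{1600}\Big)G_3+\frac{G_2}{360}\ \ge\ \frac{11}{160}G_3+\frac{G_2}{360}.$$

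Now apply Lemma 5 to $(a,b,c)=(v_k,v_{k+1},v_{k+2})$. Here $\chi_{k,k+2}=b^2/Y$, so $\nu=\nu_{k,1}$. Also $abc/Y=1/(t_{k+3}-t_k)$. Summing over $k$ and using (9), we get

$$\sum_k(v_k+v_{k+2})\,\ell(\nu_{k,1})+\frac{11}{160}G_3\ \ge\ \frac7{40}G_2 .$$

The right-hand side of (10) is thus at least $(\frac7{40}+\frac1{360})G_2=\frac8{45}G_2$. Finally, Lemma 3 gives $v_k\log\frac{\pi u_k}2=\frac12v_k(2\log\frac\pi2-L_k)+g(\phi_k)$. ∎

#### 3.1.3 Balancing the configuration

The overlaps are Möbius invariant, whereas the weights $v_k$ are not. We use this freedom to make $G_2$ control the distance to the regular configuration. Let

$$h(\phi)=\frac1\phi-\cot\phi=\frac\phi3+\frac{\phi^3}{45}+\cdots$$

Its Taylor coefficients are non-negative, so $h$ is convex on $(0,\pi)$.

**Lemma 7.** *Every configuration is equivalent to one in which all $\phi_k<\pi/2$ and*

$$G_2\ge2S\sin^2\theta,\qquad\text{where}\quad S=\sum_k\cot\phi_k-N\cot\theta .$$

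*For such a configuration $S\ge0$, with equality only if all $\phi_k=\theta$.*

*Proof.* The midpoint of the arc from $\xi_k$ to $\xi_{k+1}$ is $e^{\mathrm i(t_k+t_{k+1})}$. Put

$$\zeta_k=\sqrt{\max(\cot\phi_k,0)}\;e^{\mathrm i(t_k+t_{k+1})}.$$

*Step 1: one can arrange that $\sum_k\zeta_k=0$.* For $|\omega|<1$, let $V(\omega)$ be the value of $\sum_k\zeta_k$ after applying the map $\xi\mapsto(\xi+\omega)/(1+\bar\omega\xi)$. The function $V$ is continuous.

Let $\omega\to\omega_0$ with $|\omega_0|=1$. The maps converge to the constant $\omega_0$, uniformly on closed arcs that avoid $-\omega_0$. At least one of the $N$ closed arcs avoids $-\omega_0$. Its image shrinks to $\omega_0$, so $\mathrm{Re}(\bar\omega\zeta_k)\to+\infty$ for this arc.

Every other arc has an endpoint whose image tends to $\omega_0$. If $\phi_k\ge\pi/4$, then $|\zeta_k|\le1$. If $\phi_k<\pi/4$, the midpoint lies within an angle $\pi/4$ of that endpoint. In both cases $\mathrm{Re}(\bar\omega\zeta_k)\ge-1$ once $\omega$ is near $\omega_0$.

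By compactness, $\mathrm{Re}(\bar\omega V(\omega))>0$ on some circle $|\omega|=\rho<1$. By Brouwer's theorem, $V$ has a zero inside this circle. We pass to the corresponding configuration.

Suppose that some $\phi_k\ge\pi/2$. Then $\zeta_k=0$, and the other arcs lie in a closed half-circle. The other $\zeta_l$ are then non-zero and lie in an open half-plane bounded by a line through the origin, which contradicts $\sum_l\zeta_l=0$. Hence all $\phi_k<\pi/2$. The claim on $S$ follows from the strict convexity of $\cot$ on $(0,\pi/2)$.

*Step 2: the inequality.* Let $x_k=\cot\phi_k$ and $\psi_k=(\phi_k+\phi_{k+1})/2$. The addition formula for the cotangent gives

$$x_kx_{k+1}-\cot^2\psi_k=(x_k+x_{k+1}-2\cot\psi_k)\cot2\psi_k .$$

The first factor on the right is non-negative by convexity. Thus $(\sqrt{x_kx_{k+1}}-\cot\psi_k)\cos2\psi_k\ge0$, whatever the sign of $\cos2\psi_k$. It follows that

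$$\mathrm{Re}(\bar\zeta_k\zeta_{k+1})=\sqrt{x_kx_{k+1}}\,\cos2\psi_k\ \ge\ \cot\psi_k\cos2\psi_k=\cot\psi_k-\sin2\psi_k .$$

By concavity, $\sum_k\sin2\psi_k\le N\sin2\theta$. Inequality (5) now yields $\sum_k\cot\psi_k\le\cos2\theta\sum_kx_k+N\sin2\theta$, which is

$$\sum_k\cot\phi_k-\sum_k\cot\psi_k\ \ge\ 2S\sin^2\theta .$$

Finally, $G_2=\sum_k1/\phi_k-\sum_k1/\psi_k$ exceeds the left-hand side by $\sum_kh(\phi_k)-\sum_kh(\psi_k)$, which is non-negative by convexity. ∎

#### 3.1.4 The extremal configuration

**Theorem 8.** *Consider a configuration of $N=2r\ge4$ nodes.*

*(a) We have $\max_ku_k\ge\gamma_r$, with equality if and only if the configuration is equivalent to the regular one.*

*(b) For any prescribed node, some pair of neighbors not containing this node has $u_k>2/\pi$.*

*Proof.* (a) In view of (4), it suffices to assume that all $u_k\le\gamma_r$ and to deduce that the configuration is equivalent to the regular one. We normalize it as in Lemma 7.

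*Case $r\ge4$.* Let $\eta=\log(\theta/\sin\theta)$, so that $\gamma_r=\frac2\pi e^\eta$. Both $\eta/\theta^2=\frac16+\frac{\theta^2}{180}+\cdots$ and $\theta^2/\sin^2\theta$ increase with $\theta$. At $\theta=\pi/8$, we have $\eta=0.02583\ldots$ and $\frac8{45}\sin^2\theta=0.02603\ldots$ Hence, for all $r\ge4$,

$$\eta<\tfrac8{45}\sin^2\theta\qquad\text{and}\qquad\eta<\tfrac1{10}. \tag{12}$$

On $(0,\pi/2)$, the ratio $h''(\phi)/\phi$ increases from $2/15$ to $32/\pi^4<1/3$. Since $g(\phi)=\int_0^1h(s\phi)\,ds$, we get $g''(\phi)\ge\phi/30\ge\eta\,h''(\phi)$. So $g-\eta h$ is convex on this interval, and Jensen's inequality gives

$$\sum_k(g-\eta h)(\phi_k)\ \ge\ N\,(g-\eta h)(\theta)=\eta N\cot\theta .$$

Subtract $\eta\sum_kv_k=\eta\big(\sum_kh(\phi_k)+S+N\cot\theta\big)$ from both sides of (11). With Lemma 7, we obtain

$$0\ \ge\ \sum_kv_k\log\frac{u_k}{\gamma_r}\ \ge\ \frac4{45}G_2-\eta S\ \ge\ \Big(\frac8{45}\sin^2\theta-\eta\Big)S .$$

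By (12), $S=0$. Hence all $\phi_k=\theta$.

*Cases $r=2,3$.* Let $\Phi_k=\phi_{k-1}+\phi_k+\phi_{k+1}$ and

$$y_k=\frac{\sin\phi_{k-1}\,\sin\phi_{k+1}}{\sin\phi_k\,\sin\Phi_k}.$$

The $y_k$ are cross-ratios of four consecutive nodes, so they determine the configuration up to equivalence. For $l=k\pm2$, the factor (7) equals $1+y_{k\pm1}$.

If $r=2$, then $u_k^{-2}=1+y_{k+1}$ and $y_ky_{k+1}=1$. The assumption gives $y_k\ge1$ for all $k$. Hence all $y_k=1$, as for the square.

If $r=3$, then $u_k^{-2}=(1+y_{k-1})(1+y_{k+1})\ge9/4$. By the arithmetic–geometric mean inequality, $y_{k-1}+y_{k+1}\ge1$, with equality only if both terms equal $1/2$. On the other hand,

$$(\cot\phi_{k-1}+\cot\phi_{k+1})\,y_k=\cot\phi_k-\cot\Phi_k,\qquad \Phi_k+\Phi_{k+3}=\pi .$$

Summing over $k$ gives $\sum_k(y_{k-1}+y_{k+1}-1)\cot\phi_k=0$. Since all $\cot\phi_k>0$, we conclude that all $y_k=1/2$, as for the regular hexagon.

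(b) Formula (3) treats both parities alike. After a cyclic relabeling and a rotation, we may therefore assume that the prescribed node is $\xi_N=1$. Then $z_1>\dots>z_{N-1}$ are finite.

Apply the map $z\mapsto\varepsilon z$, which leaves the $u_k$ unchanged, and let $\varepsilon\downarrow0$. Then $\varepsilon v_k\to1/(z_k-z_{k+1})$ for $1\le k\le N-2$, while $\varepsilon v_{N-1}$ and $\varepsilon v_N$ tend to $0$. Multiply (11) by $\varepsilon$, drop the terms $g(\phi_k)$, and keep only the term $k=N$ in (9). In the limit,

$$\sum_{k=1}^{N-2}\frac{\log(\pi u_k/2)}{z_k-z_{k+1}}\ \ge\ \frac{2}{45\,(z_1-z_2)}\ >0. \tag{13}$$

So one of these logarithms is positive. ∎

### 3.2 Inner product – the Gram matrix $\mathbf K_c$

**Theorem 9.** *In the generic case,*

$$\sum_{j=1}^{n-1}\left[\frac{\log\big(\frac\pi2|\boldsymbol\alpha_j^\top\boldsymbol\alpha_{c,j}|\big)}{\lambda_j-\lambda_{c,j}}+\frac{\log\big(\frac\pi2|\boldsymbol\alpha_{j+1}^\top\boldsymbol\alpha_{c,j}|\big)}{\lambda_{c,j}-\lambda_{j+1}}\right]>0 .$$

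*In particular, there exist $j\le n-1$ and $i\in\{j,j+1\}$ such that*

$$|\boldsymbol\alpha_i^\top\boldsymbol\alpha_{c,j}|>\frac2\pi .$$

*If the constant eigenvector $\boldsymbol\alpha_{c,n}$ is also counted, then $\max_{i,j}|\boldsymbol\alpha_i^\top\boldsymbol\alpha_{c,j}|\ge\gamma_n$. For every $n\ge2$, some positive definite $\mathbf K$ attains equality. Hence $2/\pi$ cannot be replaced by a larger constant independent of $n$.*

*Proof.* Here $z_N=-\infty$, so the first inequality is (13). The bound $\gamma_n$ is Theorem 8(a). It is attained by Lemma 2 and (4). ∎

### 3.3 Outer product – the covariance matrix $\mathbf C_c$

**Theorem 10.** *In the generic case, with the convention $\mathbf w_{d+1}=\mathbf w_1$,*

$$\max_{1\le j\le d}\ \max\big(|\mathbf w_j^\top\mathbf w_{c,j}|,\ |\mathbf w_{j+1}^\top\mathbf w_{c,j}|\big)\ \ge\ \frac1{d\sin(\pi/2d)} .$$

*Equality holds if and only if, for some real $\beta$, some $\rho>0$ and some $0<\tau<\frac\pi{2d}$,*

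$$\lambda_i=\beta+\rho\cot\Big(\frac{(2i-1)\pi}{2d}-\tau\Big),\qquad \lambda_{c,j}=\beta+\rho\cot\Big(\frac{j\pi}{d}-\tau\Big)\qquad(1\le i,j\le d).$$

*Such datasets exist for all $n>d\ge2$, and all their $d^2$ overlaps are at most $\gamma_d$.*

*Moreover, if any one of the $2d$ eigenvectors is discarded, one of the remaining pairs in the maximum has an overlap larger than $2/\pi$.*

*Proof.* The pairs in the maximum are exactly the pairs of neighboring nodes, so Theorem 8 gives both bounds.

A real Möbius map with positive determinant is a rotation $\cot t\mapsto\cot(t-\tau)$ followed by an increasing affine map. The image of the regular configuration is finite and decreasing exactly when $0<\tau<\theta$ modulo $\pi$. This gives the equality case. The existence statement follows from Lemma 2 and (4). ∎

The last statement of the theorem applies in particular to $\mathbf w_1$, which is often discarded as an approximation of the mean direction.

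### 3.4 The order of the eigenvectors

We now determine which other overlaps can be large. The results hold for both the Gram and the covariance matrices. Represent the entry $U_{ij}$ by the chord joining $\xi_{2i-1}$ to $\xi_{2j}$. Whether two chords cross inside the disc depends only on their indices.

**Lemma 11.** *In the generic case, if the chords of $U_{ij}$ and $U_{i'j'}$ cross, then $|U_{ij}|+|U_{i'j'}|<1$.*

*Proof.* Let $x,y,x',y'$ be the nodes of indices $2i-1,\,2j,\,2i'-1,\,2j'$. By Lemma 1,

$$\frac{U_{ij'}U_{i'j}}{U_{ij}U_{i'j'}}=\frac{(x-y)(x'-y')}{(x-y')(x'-y)}.$$

This is a cross-ratio. Map the circle to the extended real line with $x\mapsto0$ and $y\mapsto\infty$. The ratio becomes $1-x'/y'$. Since the chords cross, $x'$ and $y'$ now have opposite signs, so the ratio exceeds $1$.

After changing the signs of some eigenvectors, the corresponding $2$-by-$2$ block of $\mathbf U$ therefore has positive entries and a negative determinant. Its largest eigenvalue exceeds its trace $|U_{ij}|+|U_{i'j'}|$. But a block of an orthogonal matrix has norm at most $1$. ∎

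Call a permutation $\sigma$ of $\{1,\dots,r\}$ *noncrossing* if no two of the chords $\{2\sigma(j)-1,\,2j\}$ cross. A noncrossing perfect matching of $2r$ points on a circle always joins indices of opposite parities. The noncrossing permutations are therefore counted by the Catalan number $\frac1{r+1}\binom{2r}r$. They form the usual permutation model of noncrossing partitions [14].

**Theorem 12.** *For a permutation $\sigma$, the following statements are equivalent.*

1. *Some generic dataset satisfies $|U_{\sigma(j),j}|\ge1/2$ for all $j$.*
2. *The permutation $\sigma$ is noncrossing.*
3. *For every $\varepsilon>0$, some generic dataset satisfies $|U_{\sigma(j),j}|>1-\varepsilon$ for all $j$.*

*Proof.* Statement 3 clearly implies 1, and 1 implies 2 by Lemma 11.

To deduce 3 from 2, it suffices by Lemma 2 to construct a configuration. We use induction on the number of chords. For a single chord, (3) is an empty product, equal to $1$.

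A noncrossing matching has a chord joining two neighbors. Remove this chord, and realize the remaining matching with all overlaps larger than $1-\varepsilon$. Insert the two missing nodes into the appropriate arc, and let both tend to the same interior point of this arc. For the new chord, every factor in (3) tends to $1$. For an old chord, (3) acquires two factors. Since the new nodes have opposite parities, the product of these two factors tends to $1$. ∎

**Corollary 13.** *For every $\varepsilon\in(0,1)$, there is a generic dataset for which centering reverses the order of the eigenvectors, in the sense that $|U_{r+1-j,\,j}|>1-\varepsilon$ for all $j$. In the Gram case, all but one of the $2n-2$ neighboring pairs in Theorem 9 then have an overlap smaller than $\sqrt{2\varepsilon}$.*

*Proof.* The chords of the reversal are $\{k,\,2r+1-k\}$. They are nested, so Theorem 12 applies. All other entries of $\mathbf U$ are smaller than $\sqrt{2\varepsilon}$ in absolute value, since the columns have unit norm. The only chords of the reversal that join neighbors are $\{r,r+1\}$ and $\{2r,1\}$. In the Gram case, the second involves the constant eigenvector. ∎

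### 3.5 Connections to the work of Honeine

These results show how far the eigenvector statements of [1] can be strengthened.

Inequality (1) concerns a prescribed pair of axes. Both the identity and the cyclic shift $\sigma(j)=j+1$ are noncrossing, and they disagree at every index. By Theorem 12, no prescribed pair has a positive data-independent lower bound. Once the pair is allowed to depend on the data, such a bound exists, and its exact value is $\gamma_d$.

The shift by one index observed in [1] is one of the noncrossing permutations. Its general form, with a shift of zero or one, is guaranteed for one pair by Theorem 9, and for no more by Corollary 13.

Nor does a fixed number of additional non-centered components suffice in general. Under the reversal, for all $k<r$ simultaneously, the first $k$ centered axes are almost orthogonal to the first $r-k$ non-centered axes.

## 4 Beyond conventional centering

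The lower bounds use only the strict interlacing and the Cauchy structure of Lemma 1. Neither requires the matrices to be positive semi-definite. The bounds thus apply to each of the three extensions considered in [1].

### 4.1 Weighted mean shift

If the data are shifted by a weighted mean $\mathbf m$, their second-order moment matrix becomes $\mathbf C_c+(\boldsymbol\mu-\mathbf m)(\boldsymbol\mu-\mathbf m)^\top$. Apply Theorem 10 to the shifted data. Whatever the weights, some resulting axis has an overlap of at least $\gamma_d$ with a conventional principal axis.

### 4.2 Rank-one update of the covariance matrix

The same bound $\gamma_d$ holds for any two real symmetric matrices of order $d$ whose difference has rank one. In particular, the adaptation step $\mathbf C_{t+1}=(1-\nu_t)\mathbf C_t+\nu_t\mathbf v_t\mathbf v_t^\top$, with $0<\nu_t<1$, always leaves some new axis within an angle $\arccos\gamma_d$ of an old one. This angle is optimal.

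### 4.3 Multidimensional scaling and sample removal

The inequalities of Theorem 9 hold for any real symmetric matrix and its compression to a hyperplane, with the unit normal in place of $\mathbf 1/\sqrt n$. The $\lambda_{c,j}$, for $j<n$, are then the eigenvalues of the compression. This covers the double centering of a matrix of squared distances.

It also covers the removal of a sample, where the normal is a coordinate vector. Delete one row and the corresponding column from a real symmetric matrix, and pad the eigenvectors of the submatrix with a zero. Then either the two matrices share an eigenvector, or for some $j$ the $j$-th eigenvector of the submatrix has an overlap larger than $2/\pi$ with the $j$-th or the $(j+1)$-th eigenvector of the full matrix.

## 5 Illustrative examples

The following examples are exact and can be checked by hand.

**An extremal dataset.** Let $\mathbf C=\mathrm{diag}(60,24,15)$ and $\boldsymbol\mu=\frac13(20,4,5)^\top$. Then $\mathbf C_c$ has eigenvalues $30$, $20$ and $0$, and

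$$\mathbf U=\frac13\begin{pmatrix}2&1&2\\-2&2&1\\-1&-2&2\end{pmatrix}.$$

The largest overlap is $\gamma_3=2/3$.

**A reversal in any dimension.** For $0<\varepsilon<1$, take the $z_k$ to be

$$1,\ \varepsilon,\ \dots,\ \varepsilon^{d-1},\ -\varepsilon^{d-1},\ \dots,\ -\varepsilon,\ -1,$$

up to an additive constant. By Möbius invariance, (3) can be evaluated on the $z_k$. The chord joining $\pm\varepsilon^a$ has overlap

$$\prod_{0\le b<d,\ b\ne a}\Big(\frac{1+\varepsilon^{|a-b|}}{1-\varepsilon^{|a-b|}}\Big)^{(-1)^{a-b}}\ \ge\ \Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2 .$$

The inequality holds because, on each side of $a$, the logarithms of the factors alternate in sign and decrease in size. With $\varepsilon=1/100$, the axes are reversed with all $d$ cosines above $0.96$, in every dimension. The price is a spectrum with gaps on many scales.

**Sharpness of Lemma 11.** For $(z_k)=(1,\varepsilon,0,-\varepsilon,-1,-\infty)$, the crossing chords $\{1,4\}$ and $\{2,5\}$ both have overlap $(1-\varepsilon)/2$. The sum of the two overlaps tends to $1$ as $\varepsilon\to0$.

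## 6 Final remarks

We have determined the worst-case effect of centering on the principal axes in two respects. The largest overlap is always at least $1/(d\sin\frac\pi{2d})$, with equality only for cotangent-spaced spectra. The attainable reorderings are exactly the noncrossing permutations.

Two questions remain open. When the constant eigenvector of $\mathbf K_c$ is excluded, Theorem 9 places the optimal constant for a given $n$ between $2/\pi$ and $\gamma_n=\frac2\pi+O(n^{-2})$. We expect it to equal $\gamma_n$, but have not proved this. It would also be useful to know the sharp constant for updates of higher rank, which arise when each class is centered separately.
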